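# The Limits of Single Sweeps and Local Selection in Private Federated Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The FDP-Greedy algorithm privately selects $k$ of $m$ items using data held by $l$ clients. It attains the ratio $1-1/e$, but it evaluates every item in each of $k$ rounds, and its additive error grows as $\sqrt{lm}$. Two heuristics reduce these costs: one sweeps over the items only once, and the other has clients report their locally best items. We determine how much approximation each kind of saving must give up.

First, we study protocols with one round of arbitrary private messages, followed by adaptive approximate evaluations of the objective. Suppose that $k$ and the number of evaluations are below $m^{1/20}$ and that $0<\delta\le\varepsilon/(kl)$. For maximum coverage and ratios $C/k\le\alpha\le1/3$, the optimal additive error is $\min\{l,\sqrt l\,m^{\Theta(\sqrt{\alpha k})}\}/\varepsilon$, up to factors polynomial in $m$ and $\log(1/\delta)$.

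Second, we show that the local-selection heuristic, run without subsampling, has ratio $1-e^{-1/l}$ with error logarithmic in $m$. For fixed $l\ge2$ and $\varepsilon\le1$, and $\delta\le\varepsilon^2/m$, this ratio is optimal among all polynomial-time protocols with error $\mathrm{poly}(k)\,m^{1/2-\Omega(1)}$, unless $\mathsf{NP}=\mathsf{RP}$. Without a time limit, the optimal ratio is $1/l$.

## CCS CONCEPTS

• **Theory of computation** → **Approximation algorithms analysis**; • **Security and privacy** → **Privacy-preserving protocols**.

## KEYWORDS

maximum coverage, differential privacy, lower bounds

## 1 INTRODUCTION

In federated analytics, several data holders answer a common question without pooling their records. When the coordinating server is not trusted, each holder must make its own messages differentially private [13]. The accuracy of the answer then depends on how much the holders are asked to report.

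This paper concerns *submodular maximization* in this setting. Consider hospitals that jointly choose $k$ out of $m$ sites for new clinics, so that as many patients as possible live near one. A good choice depends on the popularity of each site and on the overlaps among sites. Both are spread over the private records of $l$ hospitals.

The authors of [1] formulated this problem and proposed FDP-Greedy, in which every client reports a noisy marginal gain for every item in each of $k$ rounds. They state a ratio of $1-1/e$ with additive error $\tilde O(k^{3/2}\sqrt{lm}/\varepsilon)$, plus a term due to subsampling. They also give two cheaper variants. FDP-LF-Greedy sweeps over all items once and later re-evaluates only a few. FDP-PF-Greedy lets each client privately select and report a few of its own best items. Both perform well in experiments, and neither comes with a general approximation guarantee.

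A bad instance for one of these heuristics would leave open whether a better design could keep the same saving. We therefore prove lower bounds for whole classes of protocols. We ask what is achievable after a single round of arbitrary messages, and what is achievable with error below $\sqrt m$.

**Our Results.** Our first result concerns one round of private messages of any length, after which the server may adaptively request up to $Q$ approximate values of the objective. Let $k$ and $Q+1$ be at most $m^{1/20}$, and let $0<\delta\le\varepsilon/(kl)$. For maximum coverage and $C/k\le\alpha\le1/3$, the least additive error at ratio $\alpha$ is

$$\frac1\varepsilon\min\left\{l,\ \sqrt l\cdot m^{\Theta(\sqrt{\alpha k})}\right\},$$

up to factors polynomial in $m$ and $\log(1/\delta)$. Hence a protocol whose error is $\sqrt l\cdot\mathrm{poly}(m)/\varepsilon$ for all $l$ has ratio $O(1/k)$, which a single item already achieves. A constant ratio with error $o(l/\varepsilon)$ requires $m^{\Omega(\sqrt k)}$ clients. The proof rests on a new family of set systems that share all their $d$-wise intersection sizes, yet admit no common solution with ratio better than $O(d^2/k)$.

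Our second result allows any number of rounds. FDP-PF-Greedy without subsampling does have a guarantee, namely the ratio $1-e^{-1/l}$. For fixed $l\ge2$ and $\varepsilon\le1$, and $\delta\le\varepsilon^2/m$, no polynomial-time protocol with error $\mathrm{poly}(k)\,m^{1/2-\Omega(1)}$ improves this ratio by a constant, unless $\mathsf{NP}=\mathsf{RP}$. For two clients, the best efficient ratio thus jumps from about $0.393$ to about $0.632$ as the error exponent passes $1/2$.

Our contributions are:

- We construct set systems that hide an optimal solution from all low-order intersections, and derive the trade-off between ratio and error for single-sweep protocols. (Section 4.1)
- We find the exact optimal ratios for error $m^{1/2-\Omega(1)}$ and a fixed number of clients: $1/l$ in general, and $1-e^{-1/l}$ in polynomial time if $\mathsf{NP}\ne\mathsf{RP}$. (Section 4.2)

## 2 RELATED WORK

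**Private and Federated Submodular Maximization.** With a trusted curator, a ratio close to $1-1/e$ is achievable with error $O(k\log m/\varepsilon)$ [18, 19]. Rafiey [23] studies decomposable objectives in a federated setting with secure aggregation. Assadi and Khanna [3] prove round lower bounds for distributed coverage. In their model the sets are distributed and communication is limited, whereas here the individuals are distributed and messages may be arbitrarily long.

**Low-Order Intersections.** Linial and Nisan [21] showed that $d$-wise intersections determine the size of a union of $k$ sets up to a factor $\Theta(k/d^2)$, for $d\le\sqrt k$. Their result concerns estimating one given union. Our construction shows that the same factor is lost in *finding* a large union. It uses extrapolation weights from the dual polynomials for OR [7, 24]. Downie et al. [11] study maximization from the values of small sets for general submodular functions.

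**Non-Interactive Privacy.** Thaler et al. [25] release marginals privately through Chebyshev approximation, and Blum et al. [5] release small synthetic data sets. Our one-round upper bounds apply these two methods. Edmonds et al. [14, 15] characterize non-interactive locally private query release and agnostic learning through factorization norms. Interaction is also known to be necessary for margin learning [10] and for some voting rules [20]. To our knowledge, no trade-off between approximation ratio and error was known for one-round private coverage.

**Selection without a Trusted Server.** Polynomial dependence on the dimension is known for sparse estimation or selection under local privacy [12], with an untrusted server [26], and with noisy aggregation [2]. To hide an item from an interactive protocol, we combine the cut-and-paste method [4, 6] with the score-based bound on Fisher information [8, 9]. These tools are not ours. The new step is to couple them with Feige's instances [16], which yields the exact threshold $1-e^{-1/l}$.

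## 3 PRELIMINARIES

**Federated Submodular Maximization.** The ground set $V$ of $m$ items is public. Client $j\in[l]$ holds a data set $D_j$, and $D$ is the union of these. Each tuple $x$ defines a normalized, monotone, submodular function $f_x:2^V\to[0,1]$. We write $f_D=\sum_{x\in D}f_x$ and $\mathsf{OPT}=\max_{|S|\le k}f_D(S)$. The marginal gain of $v$ is $q_D(v,S)=f_D(S\cup\{v\})-f_D(S)$.

In *maximum coverage*, a tuple is a subset $x\subseteq V$, identified with its indicator vector, and $f_x(S)=\mathbf 1[x\cap S\ne\emptyset]$. All our lower bounds use this case. They therefore also hold for facility location with a general benefit matrix.

A protocol is *$(\alpha,E)$-accurate*, where $\alpha\le1$, if on every $D$ it outputs a set $S$ with $|S|\le k$ and $\mathbb E[f_D(S)]\ge\alpha\,\mathsf{OPT}-E$.

**Private Protocols.** Clients exchange messages with the server for finitely many rounds. The *transcript* $\Pi$ contains all messages, the server's coins, and the output. A protocol is *$(\varepsilon,\delta)$-private* if

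$$\Pr[\Pi(D)\in R]\le e^\varepsilon\Pr[\Pi(D')\in R]+\delta$$

for all events $R$ and all $D,D'$ that differ by replacing one tuple at one client. We assume $0<\varepsilon\le1$ throughout.

Each message depends only on the history and on its sender's data and coins. So, over any finite collection of data sets, the density of $\Pi(D)$ with respect to a common measure has the standard product form

$$t\mapsto\prod_{j=1}^l g_j(t,D_j).\tag{1}$$

**Definition 3.1 (Single-Sweep Protocol).** A *single-sweep protocol with $Q$ evaluations* has two stages.

1. Each client sends one message. The message may depend on public coins, and it is $(\varepsilon,\delta)$-differentially private for each value of these coins.
2. The server adaptively queries at most $Q$ sets $S$ with $|S|\le k$. Each answer is within $\Delta=2\sqrt{lk\ln m}/\varepsilon$ of $f_D(S)$. The server then outputs a set.

The accuracy guarantee must hold for all answers within this tolerance.

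For $Q=0$, these are exactly the one-round protocols. The second stage abstracts the re-evaluations of FDP-LF-Greedy. It returns only totals over clients, has worst-case rather than random errors, and is not charged to the privacy budget.

**Standard Tools.** We use the following facts.

- Gaussian noise with standard deviation $O(s\sqrt{\log(1/\delta)}/\varepsilon)$ privatizes a vector of $\ell_2$-sensitivity $s$, for $0<\delta\le1/2$ [13].
- Given $R$ candidates with scores of sensitivity 1, the exponential and Permute-and-Flip mechanisms are $(\varepsilon,0)$-private. Their expected loss is at most $2(\ln R+1)/\varepsilon$ [13, 22].
- An $(\varepsilon,\delta)$-private mechanism is $(g\varepsilon,\,ge^{g\varepsilon}\delta)$-private for changes of $g$ tuples [13].

**Theorem 3.2 (Feige [16]).** *Fix $\xi>0$. Given sets $W_1,\dots,W_N\subseteq W$ and an integer $k$, it is NP-hard to distinguish the case where $k$ sets cover $W$ from the case where every $k$ sets cover at most a $1-1/e+\xi$ fraction of $W$.*

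## 4 OUR BOUNDS

We first treat single-sweep protocols, and then protocols with error below $\sqrt m$.

### 4.1 Protocols with a Single Sweep

**Construction Overview.** We want $B$ blocks of $k$ items, one of which covers almost everyone, such that low-order intersections do not reveal which one. By [21], a decoy block can imitate the good block while covering only an $O(d^2/k)$ fraction of the individuals. If each decoy has its own individuals, the resulting bound on the ratio is $O(1/B+Bd^2/k)$, which is at best $O(d/\sqrt k)$. Our construction makes all decoys share one small population, whose size does not depend on $B$.

Let $U=[B]\times[k]$ and $O_b=\{b\}\times[k]$. Let $\nu_b$ be the uniform distribution on the singletons of $O_b$. For a signed measure $\mu$ on subsets, write $\mu[T]=\mu(\{x:x\supseteq T\})$.

**Lemma 4.1.** *There is an absolute constant $C_0\ge1$ such that, for all positive integers $B,k,d$, there are distributions $\mu_1,\dots,\mu_B$ on subsets of $U$ satisfying:*

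1. *$\mu_b[T]$ does not depend on $b$ whenever $|T|\le d$.*
2. *$\mu_b\ge(1-C_0d^2/k)\,\nu_b$.*
3. *Exchanging the blocks $O_b$ and $O_{b'}$ maps $\mu_b$ to $\mu_{b'}$.*

Appendix B.1 proves the lemma. For $B\ge k$, it shows that exact $d$-wise intersection sizes cannot give a ratio better than $O(d^2/k)$.

**Theoretical Analysis.** A client may report statistics other than intersections. To make these useless, we place $U$ at random positions in $V$ and fill the other positions with sparse noise. A message sent before $U$ is known must then spread its information over roughly $m^{d+1}$ orthogonal directions.

**Theorem 4.2.** *Let $d\ge1$ be an integer and let $100C_0d^2/k\le\alpha\le1$. Suppose that $h:=(Q+1)^2k^8/m\le1/4$ and $\delta\le\varepsilon/(kl)$. Every $(\alpha,E)$-accurate single-sweep protocol with $Q$ evaluations for maximum coverage has*

$$E=\Omega\left(\frac\alpha\varepsilon\min\left\{l,\ \alpha\sqrt l\,h^{-(d+1)/2}\right\}\right).$$

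The proof is in Appendix B.2. Already for $d=1$, a ratio above a constant multiple of $1/k$ forces error $\sqrt l\,m/(\varepsilon\,\mathrm{poly}(k,Q+1))$ when $l\ge m^2$. Both branches of the minimum have corresponding protocols.

**Theorem 4.3.** *Let $0<\delta\le1/2$. Maximum coverage has private one-round protocols with each of the following guarantees.*

*(a) For any integer $d\ge1$, ratio $\frac13\min\{1,d^2/k\}$ and error $O\big((4km)^{d/2}\sqrt{lk\log m\log(1/\delta)}/\varepsilon\big)$.*

*(b) Ratio $1/2$ and error $O(lm^4/\varepsilon)$.*

The proof is in Appendix B.3. These protocols need not run in polynomial time.

**Corollary 4.4.** *There are absolute constants $c_1,C_1>0$ such that the following holds. Let $k,Q+1\le m^{1/20}$, let $0<\delta\le\varepsilon/(kl)$, and let $C_1/k\le\alpha\le1/3$. For maximum coverage, the least error $E^*$ of a single-sweep protocol with $Q$ evaluations and ratio $\alpha$ satisfies*

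$$\frac{c_1\alpha^2}{\varepsilon}\min\left\{l,\ \sqrt l\,m^{c_1\sqrt{\alpha k}}\right\}\le E^*\le\frac{C_1}{\varepsilon}\min\left\{lm^4,\ \sqrt{l\log(1/\delta)}\,m^{C_1\sqrt{\alpha k}}\right\}.$$

*Proof.* Here $h\le m^{-1/2}\le1/4$. Apply Theorem 4.2 with $d=\lfloor\sqrt{\alpha k/(100C_0)}\rfloor$ and Theorem 4.3 with $d=\lceil\sqrt{3\alpha k}\rceil$. □

### 4.2 Protocols with Error below $\sqrt m$

In each iteration of FDP-PF-Greedy, every client selects up to $c$ distinct items by Permute-and-Flip with parameter $\varepsilon_1$. It reports their local marginal gains with Laplace noise of scale $1/\varepsilon_2$. The server sums the reports for each item, counting missing reports as zero, and adds the item with the largest sum.

**Theorem 4.5.** *For decomposable monotone submodular functions:*

*(a) Without subsampling and with $\varepsilon_1=\varepsilon_2=\varepsilon/(2kc)$, FDP-PF-Greedy is $(\varepsilon,0)$-private. It has ratio $1-e^{-1/l}$ and error $O(k^2c(\log m+lc)/\varepsilon)$.*

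*(b) Without a time limit, there is an $(\varepsilon,0)$-private protocol with ratio $1/l$ and error $O(k\log m/\varepsilon)$.*

Appendix B.4 gives the proof. We now show that both ratios are optimal.

**Construction Description.** Start from sets $W_1,\dots,W_N\subseteq W$, and let $\mathrm{cov}(A)=|\bigcup_{i\in A}W_i|/|W|$ for $A\subseteq[N]$. We make $M$ copies of this system. One hidden copy is useful to all clients, and every other copy is useful to at most one.

Formally, the items are $[N]\times[M]$, together with $m-NM\ge0$ items that cover nothing. Fix $0<\eta\le1/4$, set $\tau=\eta/k$, and let $n_0$ be a multiple of $|W|$.

1. Independently for each copy $v\in[M]$, draw a uniform owner $o(v)\in[l]$. Draw $p^0_{o(v),v}$ uniformly from $[\tau,1-\tau]$, and set $p^0_{jv}=\tau$ for $j\ne o(v)$.
2. Draw a uniform $v^*\in[M]$. Obtain the matrix $p$ from $p^0$ by setting all of column $v^*$ to $1-\tau$.
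3. Give each client $j$ exactly $n_0/|W|$ tuples for each $u\in W$. For each such tuple, draw independent bits $y_v\sim\mathrm{Ber}(p_{jv})$. The tuple is $\{(i,v):u\in W_i,\ y_v=1\}$.

An output $S$ determines the sets

$$A_j=\{i:(i,v)\in S\text{ for some }v\ne v^*\text{ with }o(v)=j\},$$

which satisfy $\sum_j|A_j|\le k$.

**Theoretical Analysis.** A private protocol rarely finds $v^*$, so it must in effect divide its budget among the clients.

**Lemma 4.6.** *Suppose that $k$ of the sets $W_i$ cover $W$, that $\delta\le\varepsilon^2/m$, and that*

$$M\ge\frac k\eta,\qquad\frac{k\ln(lM)}\eta\le n_0\le\frac{\eta^2\sqrt M}{3l^{3/2}k\varepsilon}.\tag{2}$$

*Then every $(\varepsilon,\delta)$-private, $(\alpha,E)$-accurate protocol satisfies*

$$\mathbb E\Big[\frac1l\sum_{j=1}^l\mathrm{cov}(A_j)\Big]\ge\alpha-6\eta-\frac E{l\,n_0}.$$

The proof is in Appendix B.5.

**Theorem 4.7.** *Fix $l\ge2$, $\varepsilon\in(0,1]$ and $\zeta\in(0,1/2]$. Consider $(\varepsilon,\delta)$-private protocols for maximum coverage with $\delta\le\varepsilon^2/m$ and any number of rounds.*

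*(a) For every $k$ and all sufficiently large $m$, ratio $1/l+\zeta$ requires error $\Omega\big(\zeta^3\sqrt m/(k^{3/2}\sqrt l\,\varepsilon)\big)$.*

*(b) Let $a\ge0$ and $\theta<1/2$ be constants. If a polynomial-time protocol has ratio $1-e^{-1/l}+\zeta$ and error $O(k^am^\theta)$ for all $k$ and $m$, then $\mathsf{NP}=\mathsf{RP}$.*

The proof is in Appendix B.6. Adding empty tuples changes none of our lower-bound arguments. They therefore also cover the choice $\delta=n^{-1.5}$ used in [1], where $n$ is the number of tuples.

## 5 CONCLUSION

We quantified the cost of two ways to make private federated greedy selection cheaper. When $k$ and the number of later evaluations are small relative to $m$, a single sweep with error $\sqrt l\,\mathrm{poly}(m)/\varepsilon$ for all $l$ is limited to ratio $O(1/k)$. For a fixed number of clients, reducing the error to $m^{1/2-\Omega(1)}$ limits efficient protocols to ratio $1-e^{-1/l}$ unless $\mathsf{NP}=\mathsf{RP}$, and FDP-PF-Greedy attains this ratio. Both statements assume suitably small $\delta$ and concern worst-case data.

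The constant in the exponent of Corollary 4.4 remains open. So does the corresponding trade-off for two or more unrestricted rounds.

## A LIST OF FREQUENT NOTATIONS

| Symbol | Description |
|---|---|
| $m,k,l$ | Numbers of items, selected items, and clients |
| $\alpha,E$ | Approximation ratio and additive error |
| $Q,\Delta$ | Number and tolerance of evaluations after the sweep |
| $d$ | Order of the intersections |
| $O_b,\mu_b$ | A block and the distribution that hides it |
| $M,v^*$ | Number of copies and the hidden common copy |
| $n_0$ | Number of tuples per client in Section 4.2 |

## B OMITTED PROOFS

### B.1 Proof of Lemma 4.1

**Step 1: Extrapolation weights.** Let $r=d+1$ and $Z=\{2,3\}\cup\{1^2,2^2,\dots,r^2\}$. For $z\in Z$, put

$$p_z=\frac z{r^2}\in(0,1],\qquad w_z=\prod_{y\in Z\setminus\{z\}}\frac y{y-z}.$$

By Lagrange interpolation, every polynomial $g$ of degree at most $d$ satisfies

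$$\sum_{z\in Z}w_z\,g(p_z)=g(0).\tag{3}$$

For $z=j^2$, direct multiplication gives

$$|w_z|=\frac{2(r!)^2}{(r-j)!\,(r+j)!}\cdot\frac6{|(z-2)(z-3)|}\le\frac{96}{z^2}.$$

For $z\in\{2,3\}$, we have $|w_z|\le3\prod_{i\ge2}(1-3/i^2)^{-1}$, and this product converges. Hence $|w_z|\le C/z^2$ for all $z\in Z$ and an absolute constant $C$. Also, $H:=\sum_{z\in Z}1/z<3$.

**Step 2: Imitating one block.** Let $\beta_p$ be the law of a subset of $[k]$ that contains each element independently with probability $p$. Define the signed measure

$$\sigma=\frac1k\sum_{y\in Z}\frac{w_y}{p_y}\,\beta_{p_y}.$$

Applying (3) to $g(p)=p^{|T|-1}$ gives

$$\sigma[T]=\frac1k\mathbf 1[|T|=1]\qquad\text{for }1\le|T|\le d.\tag{4}$$

Moreover,

$$|\sigma|\le\frac{Cr^2}k\sum_{y\in Z}y^{-2}\beta_{p_y}.\tag{5}$$

**Step 3: A polynomial family that dominates $\sigma$.** For $q\in[0,1]$, define a distribution $\pi_q$ on subsets of $[k]$ as follows.

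- Draw $y,z\in Z$ independently, with probabilities $1/(Hy)$ and $1/(Hz)$.
- Create $G=\lfloor1/p_y\rfloor$ groups. Independently assign each element to at most one group, each group having probability $p_y$.
- Activate each group independently with probability $q/z$, and output the union of the active groups.

Condition on $y$, $z$ and the assignment. The probability that the output contains $T$ is either zero or $(q/z)^i$, where $i$ is the number of groups meeting $T$. Thus $\pi_q[T]$ is a polynomial in $q$ of degree at most $|T|$. It vanishes at $q=0$ if $T\ne\emptyset$.

Now let $q=p_z$, and condition on drawing the indices $y$ and $z$. Each group is active with probability $r^{-2}$, and $r^2/(2y)\le G\le r^2$. Exactly one group is active with probability

$$Gr^{-2}(1-r^{-2})^{G-1}\ge\frac1{2ey}.$$

Given this event, the output has law $\beta_{p_y}$. Therefore

$$\pi_{p_z}\ge\frac1{2eH^2z}\sum_{y\in Z}y^{-2}\beta_{p_y}.$$

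With (5) and $C'=18eC$, this gives

$$|\sigma|\le\frac{C'r^2z}k\,\pi_{p_z}\qquad\text{for every }z\in Z.\tag{6}$$

**Step 4: One population for all blocks.** Define measures on subsets of $U$ by

$$\sigma_b=\sum_{z\in Z}w_z\;\pi_{p_z}^{\otimes(b-1)}\otimes\sigma\otimes\pi_{p_z}^{\otimes(B-b)},\qquad\kappa=\frac{C'r^2}k\sum_{z\in Z}z|w_z|\;\pi_{p_z}^{\otimes B}.$$

By (6), $|\sigma_b|\le\kappa$. The total mass of $\kappa$ is $\|\kappa\|\le3CC'r^2/k$, whatever the value of $B$.

Let $T\subseteq U$ have $1\le|T|\le d$, and let $T_a$ be its part in block $a$. The polynomial $\prod_{a\ne b}\pi_q[T_a]$ has degree at most $d$. Its value at $q=0$ is $\mathbf 1[T\subseteq O_b]$. By (3) and (4),

$$\sigma_b[T]=\sigma[T_b]\cdot\mathbf 1[T\subseteq O_b]=\nu_b[T].$$

Hence the measure $\nu_b+\kappa-\sigma_b$ takes the value $\kappa[T]$ on every such $T$. It dominates $\nu_b$, so it is nonnegative. Its total mass is independent of $b$ and lies in $[1,1+2\|\kappa\|]$.

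Let $\mu_b$ be this measure, normalized. Property 1 follows. Property 2 follows from $\mu_b\ge(1-2\|\kappa\|)\nu_b$ and $r\le2d$. Property 3 holds by the symmetry of the definitions. □

### B.2 Proof of Theorem 4.2

Put $\eta=\alpha/100$, so that $1/k\le C_0d^2/k\le\eta\le1/100$. Set

$$B=(Q+1)k^2,\quad p=k^{-2},\quad g=\lfloor1/\varepsilon\rfloor,\quad\rho=\min\Big\{1,\frac{\eta\,h^{-(d+1)/2}}{13\sqrt l}\Big\}.$$

Take the distributions of Lemma 4.1 and let $u=|U|=Bk$. Note that $h=u^2/(pm)$.

**The instance.** Draw a uniform $b\in[B]$ and a uniform injection $\iota:U\to V$. Let $P_{\iota,b}$ be the law of a tuple that follows $\mu_b$ on $\iota(U)$ and contains each other item independently with probability $p$. Independently, each client $j$ draws $x_j\sim P_{\iota,b}$ with probability $\rho$, and otherwise sets $x_j=\emptyset$. Its data set consists of $g$ copies of $x_j$.

Let $F_b(S)=\Pr_{x\sim P_{\iota,b}}[x\cap S\ne\emptyset]$. Property 2 implies

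$$\mathbb E[\mathsf{OPT}]\ge(1-\eta)\,gl\rho,\tag{7}$$

and, for $|S|\le k$,

$$F_b(S)\le kp+\eta\le2\eta\qquad\text{if }S\cap\iota(O_b)=\emptyset.\tag{8}$$

All bounds below hold for each value of the public coins and the server's coins, so we fix these coins.

**Step 1: A fixed statistic barely depends on $b$.** We claim that every $\phi:\{0,1\}^V\to[0,e]$ and every $b$ satisfy

$$\mathbb E_\iota\Big[\big(\mathbb E_{P_{\iota,b}}\phi-\mathbb E_{P_{\iota,1}}\phi\big)^2\Big]\le16e^2h^{d+1}.\tag{9}$$

Expand $\phi=\sum_A\hat\phi(A)\chi_A$, where $\chi_A(x)=\prod_{v\in A}(x_v-p)/\sqrt{p(1-p)}$. This basis is orthonormal under $\mathrm{Ber}(p)^V$, so $\sum_A\hat\phi(A)^2\le e^2$. Also, $|\chi_A|\le p^{-|A|/2}$.

The mean of $\chi_A$ is zero under both distributions unless $A\subseteq\iota(U)$. By Property 1, the two means agree when $|A|\le d$. So the difference in (9) has absolute value at most

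$$2\sum_{T\subseteq U,\ |T|>d}p^{-|T|/2}\,|\hat\phi(\iota(T))|.$$

For $|T|=i$, the set $\iota(T)$ is a uniform $i$-subset of $V$. Hence $\mathbb E_\iota[\hat\phi(\iota(T))^2]\le e^2/\binom mi$. By Minkowski's inequality, the $L^2$ norm of the last display is at most

$$2e\sum_{i=d+1}^{u}\binom uip^{-i/2}\binom mi^{-1/2}\le2e\sum_{i>d}h^{i/2}\le4e\,h^{(d+1)/2}.$$

Here we used $\binom ui\le u^i$, $\binom ui/\binom mi\le(u/m)^i$ and $h\le1/4$. This proves (9).

**Step 2: The messages barely depend on $b$.** Let $K_x$ be the law of a given client's message when it holds $g$ copies of $x$. By group privacy, any two of these laws satisfy the privacy inequality with parameters $(1,\delta')$, where $\delta'=e\delta/\varepsilon\le e\eta/l$.

We use a standard clipping step (cf. [17]). Clip $K_x$ so that it lies between $e^{-1}K_\emptyset$ and $eK_\emptyset$. This removes mass at most $\delta'$ and adds mass at most $\delta'$. Then restore total mass one by only adding, or only removing, mass within the same limits. The resulting law $K'_x$ is within total variation distance $\delta'$ of $K_x$. Its density $\phi_t(x)=(dK'_x/dK_\emptyset)(t)$ lies in $[1/e,e]$.

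With the clipped channel, the message has density at least $1/e$ with respect to $K_\emptyset$ under every $(\iota,b)$. Its KL divergence between the cases $(\iota,b)$ and $(\iota,1)$ is at most its $\chi^2$ divergence, and hence at most

$$e\rho^2\,\mathbb E_{t\sim K_\emptyset}\Big[\big(\mathbb E_{P_{\iota,b}}\phi_t-\mathbb E_{P_{\iota,1}}\phi_t\big)^2\Big].$$

By (9), the average of this bound over $\iota$ is at most $16e^3\rho^2h^{d+1}$.

Given $(\iota,b)$, the $l$ messages are independent. We add their divergences, apply Pinsker's and Jensen's inequalities, and undo the clipping. For every $b$, the joint laws of the messages under $(\iota,b)$ and $(\iota,1)$ then have total variation distance, averaged over $\iota$, at most

$$13\sqrt l\,\rho\,h^{(d+1)/2}+2l\delta'\le7\eta.\tag{10}$$

**Step 3: The evaluations miss the good block.** In the *ideal run*, each query $S$ receives the answer $gl\rho F_b(S)$. By Property 3, this value is the same for all $b$ such that $S$ misses $\iota(O_b)$. Such a $b$ exists because $B>k$. Call the common value the *generic answer*. It depends only on $\iota$ and $S$.

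Run the server with generic answers. Its queries and output together meet at most $(Q+1)k$ blocks. If the messages are generated under $(\iota,1)$, these blocks are independent of $b$. They then include block $b$ with probability at most $(Q+1)k/B=1/k$. By (10), this probability is at most $8\eta$ for the true messages.

If block $b$ is never met, the generic and ideal runs coincide. By (8), the output $\bar S$ of the ideal run satisfies

$$\mathbb E[F_b(\bar S)]\le10\eta.\tag{11}$$

**Step 4: The value on the actual data.** Given $(\iota,b)$, the set $\bar S$ is a function of the messages. Privacy therefore gives, for each client $j$ and tuple $x$,

$$\Pr[\bar S\cap x\ne\emptyset\mid\iota,b,\ x_j=x]\le e\Pr[\bar S\cap x\ne\emptyset\mid\iota,b]+\delta'.$$

Average over $x\sim P_{\iota,b}$, sum over the clients, and use (11). This yields

$$\mathbb E[f_D(\bar S)]\le gl\rho\,(10e\eta+\delta')\le30\eta\,gl\rho.$$

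Finally, define a valid answering rule: give the ideal answer if it is within $\Delta$ of $f_D(S)$, and the exact value otherwise. Condition on $\iota$, $b$ and any one $x_j$. If the ideal answer to $S$ is invalid, the other clients' contribution to $f_D(S)$ deviates from its mean by more than $\Delta-g\ge g\sqrt{lk\ln m}$. By Hoeffding's inequality and a union bound, this happens for some $|S|\le k$ with probability at most $2(m+1)^km^{-2k}\le\eta$.

Each client is nonempty with probability at most $\rho$. So using the valid rule increases the expected value by at most $\eta\,gl\rho$. With (7), accuracy now implies

$$E\ge\big(\alpha(1-\eta)-31\eta\big)\,gl\rho\ge\frac\alpha2\,gl\rho.$$

Since $g\ge1/(2\varepsilon)$, the theorem follows. □

### B.3 Proof of Theorem 4.3

**(a)** Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$, and define

$$R(t)=1-\frac{\mathcal T_d\big(1+(1-t)/d^2\big)}{\mathcal T_d(1+1/d^2)}.$$

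We have $|\mathcal T_d|\le1$ on $[0,1]$ and $\mathcal T_d(1+1/d^2)\ge2$. Hence $R(0)=0$, and $R(t)\in[1/2,3/2]$ for $1\le t\le d^2$. Write $R(t)=\sum_{i=1}^da_i\binom ti$. Each $a_i$ is an $i$-th finite difference of $R$ at zero, so $|a_i|\le\frac32\,2^d$.

Let $s=\min\{k,d^2\}$, and let $n_T$ be the number of tuples containing $T$. For $|S|=s$,

$$\hat f(S):=\sum_{T\subseteq S,\ 1\le|T|\le d}a_{|T|}\,n_T=\sum_{x\in D}R(|x\cap S|)\in\Big[\tfrac12f_D(S),\ \tfrac32f_D(S)\Big].$$

Each client releases its counts for all $T$ with $1\le|T|\le d$ by the Gaussian mechanism. There are at most $m^d$ counts, so the $\ell_2$-sensitivity is at most $m^{d/2}$. The server outputs the $s$-set with the largest estimate of $\hat f$.

Each estimate has Gaussian error with standard deviation $O\big((4sm)^{d/2}\sqrt{l\log(1/\delta)}/\varepsilon\big)$. The expected maximum error over at most $m^s$ sets is larger by a factor $O(\sqrt{s\log m})$. By submodularity, some $s$-set has value at least $(s/k)\mathsf{OPT}$. The output therefore has value at least $\frac s{3k}\mathsf{OPT}$ minus twice the maximum error.

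**(b)** Let $n_j^+$ be the number of nonempty tuples at client $j$. Each such tuple is covered by some item, so $\sum_jn_j^+\le m\,\mathsf{OPT}$.

The client first releases $\hat n_j=n_j^++\mathrm{Lap}(2/\varepsilon)$. It then uses the exponential mechanism with parameter $\varepsilon/2$ to select a list $Y_j$ of $L=O(m^3)$ subsets of $V$. The loss of a list is

$$\max_S\big|f_{D_j}(S)-(\hat n_j/L)f_{Y_j}(S)\big|,$$

which has sensitivity 1 for fixed $\hat n_j$.

Sampling from the nonempty tuples and applying Hoeffding's inequality to all $2^m$ sets shows that some list has loss at most $n_j^+/(4m)+|\hat n_j-n_j^+|$. There are $2^{mL}$ lists. So the selected list has expected loss at most $n_j^+/(4m)+O(m^4/\varepsilon)$.

The server maximizes the sum of the released functions. It loses at most twice the total loss, which in expectation is at most $\mathsf{OPT}/2+O(lm^4/\varepsilon)$. □

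### B.4 Proof of Theorem 4.5

**(a)** Privacy follows from basic composition. Consider an iteration with current set $S$. Let $v_j$ be the first item reported by client $j$, and let $\tilde v$ be the server's choice. Let $\xi$ be the sum of the absolute values of all Laplace noises in the iteration.

Without noise, the reported sum for $\tilde v$ is at most $q_D(\tilde v,S)$. The corresponding sum for $v_j$ is at least $q_{D_j}(v_j,S)$. Hence $q_D(\tilde v,S)\ge q_{D_j}(v_j,S)-\xi$ for every $j$.

Put $\omega=2(\ln m+1)/\varepsilon_1+lc/\varepsilon_2$. Averaging over $j$ gives

$$\mathbb E[q_D(\tilde v,S)\mid S]\ge\frac1l\sum_j\max_vq_{D_j}(v,S)-\omega\ge\frac{\mathsf{OPT}-f_D(S)}{lk}-\omega.$$

After $k$ iterations, the expected value is at least $\big(1-(1-\frac1{lk})^k\big)\mathsf{OPT}-k\omega$. This is at least $(1-e^{-1/l})\mathsf{OPT}-k\omega$.

**(b)** A uniformly random client selects a $k$-set by the exponential mechanism on its own data. The average of the clients' local optima is at least $\mathsf{OPT}/l$, and there are at most $m^k$ candidates. □

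### B.5 Proof of Lemma 4.6

For any matrix $p\in[\tau,1-\tau]^{l\times M}$, generate data as in step 3 of the construction. Let $\psi_p$ be the square root of the density of the transcript. It is a unit vector in $L^2$, and its support does not depend on $p$. The total variation distance between two transcript laws is at most $\|\psi_p-\psi_{p'}\|$.

**Step 1: Privacy bounds the derivatives.** We claim that, for every $p$ and $j$,

$$\sum_{v=1}^M\Big\|\frac{\partial\psi_p}{\partial p_{jv}}\Big\|^2\le\Gamma^2,\qquad\text{where }\Gamma=\frac{3\varepsilon n_0}{2\tau}.\tag{12}$$

Let $y_1,\dots,y_{n_0}\in\{0,1\}^M$ be the bit vectors of client $j$. Define scores by

$$s_{iv}=\frac{y_{iv}-p_{jv}}{p_{jv}(1-p_{jv})}.$$

They are independent, have mean zero, and satisfy $|s_{iv}|\le1/\tau$. Let $G(\Pi)=\mathbb E[\sum_is_i\mid\Pi]$. This vector is the gradient of the transcript's log-density with respect to row $j$ of $p$. The left side of (12) therefore equals $I/4$, where

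$$I=\mathbb E\|G(\Pi)\|^2=\sum_i\mathbb E\langle s_i,G(\Pi)\rangle.$$

Fix $i$. Let $\Pi'$ be a transcript obtained after resampling $y_i$, and put $X=\langle s_i,G(\Pi)\rangle$ and $X'=\langle s_i,G(\Pi')\rangle$. Both have absolute value at most $\Lambda=Mn_0/\tau^2$.

The transcript $\Pi'$ is independent of $s_i$ and has the same law as $\Pi$. Thus $\mathbb EX'=0$ and $\mathbb E|X'|\le\sqrt I/\tau$. Privacy, applied to positive and negative parts, gives

$$\mathbb EX_+\le e^\varepsilon\,\mathbb EX'_++\delta\Lambda,\qquad\mathbb EX_-\ge e^{-\varepsilon}\,\mathbb EX'_--\delta\Lambda.$$

It follows that

$$\mathbb EX\le\sinh(\varepsilon)\,\mathbb E|X'|+2\delta\Lambda\le2\varepsilon\sqrt I/\tau+2\delta\Lambda.$$

Sum over $i$ and use $\delta M\le\varepsilon^2$. The number $z=\tau\sqrt I/(\varepsilon n_0)$ then satisfies $z^2\le2z+2$. Hence $z\le3$, which proves (12).

**Step 2: The common copy stays hidden.** Let $p^{j,t}$ be $p^0$ with column $v^*$ replaced by $t$ in row $j$ and $\tau$ in all other rows. Define the path length

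$$L_j=\int_\tau^{1-\tau}\Big\|\frac d{dt}\psi_{p^{j,t}}\Big\|\,dt.$$

For uniform $t$, the pair $(p^{j,t},v^*)$ has the law of $(p^0,v^*)$ conditioned on $o(v^*)=j$. This event has probability $1/l$. Since $v^*$ is independent of $p^0$, Cauchy–Schwarz and (12) give $\mathbb E[L_j^2]\le l\,\Gamma^2/M$.

For $J\subseteq[l]$, let $\psi_J$ correspond to $p^0$ with column $v^*$ set to $1-\tau$ on $J$ and to $\tau$ elsewhere. The clients' data are independent given the matrix. So (1) implies, for $j\notin J$,

$$\psi_{J\cup\{j\}}\,\psi_\emptyset=\psi_J\,\psi_{\{j\}}.$$

All four are unit vectors, and therefore

$$\|\psi_{J\cup\{j\}}-\psi_\emptyset\|=\|\psi_J-\psi_{\{j\}}\|\le\|\psi_J-\psi_\emptyset\|+L_j.$$

By induction, $\|\psi_{[l]}-\psi_\emptyset\|\le\sum_jL_j$. We also have $\|\psi_{p^0}-\psi_\emptyset\|\le L_{o(v^*)}$, and $o(v^*)$ is independent of $(L_1,\dots,L_l)$. By (2),

$$\mathbb E\|\psi_{[l]}-\psi_{p^0}\|\le(l+1)\,\Gamma\sqrt{l/M}\le\frac{3l^{3/2}\varepsilon n_0}{\tau\sqrt M}\le\eta.$$

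Under $p^0$, the output is independent of $v^*$. It then contains an item of copy $v^*$ with probability at most $k/M\le\eta$. The actual instance corresponds to $\psi_{[l]}$, so there this probability is at most $2\eta$.

**Step 3: The value of the output.** Consider the pairs $(j,v)$ with $v\ne v^*$ and $o(v)\ne j$. For each, count the tuples of client $j$ with $y_v=1$, and let $Y$ be the largest count. Each count is $\mathrm{Bin}(n_0,\tau)$. Therefore

$$\mathbb EY\le\ln\mathbb E[e^Y]\le\ln(lM)+2\tau n_0\le3\eta n_0/k.$$

If $S$ avoids copy $v^*$, then $f_{D_j}(S)\le n_0\,\mathrm{cov}(A_j)+kY$ for each $j$. In every case, $f_D(S)\le l\,n_0$. By Step 2,

$$\mathbb E[f_D(S)]\le n_0\,\mathbb E\Big[\sum_j\mathrm{cov}(A_j)\Big]+5\eta\,l\,n_0.$$

Taking a cover of $W$ inside copy $v^*$ shows that $\mathbb E[\mathsf{OPT}]\ge(1-\tau)\,l\,n_0$. Accuracy thus gives $\mathbb E[f_D(S)]\ge(\alpha-\eta)\,l\,n_0-E$. Comparing the two bounds proves the lemma. □

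### B.6 Proof of Theorem 4.7

Set $\eta=\zeta/8$. In both parts, let $n_0$ be the largest multiple of $|W|$ that satisfies the upper bound in (2).

**(a)** Take $W=[k]$, $W_i=\{i\}$ for $i\in[k]$, and $M=\lfloor m/k\rfloor$. For large $m$, condition (2) holds and $n_0$ is at least half of its upper bound. Since $\sum_j\mathrm{cov}(A_j)\le1$, Lemma 4.6 gives

$$E\ge2\eta\,l\,n_0=\Omega\Big(\frac{\zeta^3\sqrt m}{k^{3/2}\sqrt l\,\varepsilon}\Big).$$

**(b)** Take an instance of Theorem 3.2 with $\xi=\eta/6$ and $k\le N$, and let $m=NM$. Because $\theta<1/2$, we can choose $M$ polynomial in $N|W|$ so that (2) holds and $E\le\eta\,l\,n_0$. Sample the federated instance, simulate the protocol, and compute $A_1,\dots,A_l$. This takes polynomial time, with negligible sampling error from finite precision.

Extend each $A_j$ greedily to $k$ sets. Accept if one of these extensions covers more than a $1-1/e+\xi$ fraction of $W$. On negative instances, we never accept.

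Suppose that $k$ sets cover $W$. Lemma 4.6 gives

$$\mathbb E\Big[\frac1l\sum_j\mathrm{cov}(A_j)\Big]\ge1-e^{-1/l}+\eta.$$

Since $\sum_j|A_j|\le k$, concavity gives $\frac1l\sum_j(1-e^{-|A_j|/k})\le1-e^{-1/l}$. Thus the random variable

$$\frac1l\sum_j\Big(\mathrm{cov}(A_j)-1+e^{-|A_j|/k}\Big)$$

has mean at least $\eta$. It is at most 1, so it is at least $\eta/2$ with probability at least $\eta/2$.

In that event, some $A_j$, of size $s$ say, leaves at most an $e^{-s/k}-\eta/2$ fraction of $W$ uncovered. Because $k$ sets cover $W$, each greedy step multiplies the uncovered fraction by at most $1-1/k$. After $k-s$ steps, this fraction is at most

$$\Big(e^{-s/k}-\frac\eta2\Big)e^{-(k-s)/k}\le\frac1e-\frac\eta{2e}<\frac1e-\xi.$$

We therefore accept with constant probability. Repetition puts an NP-hard problem in $\mathsf{RP}$. □
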